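# Model-Agnostic Personalization: Exponential in the Worst Case, Polynomial for Generic Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis-based clustering trains $q$ models for a population of clients, and it generalizes from $O(\log q)$ examples per client for any hypothesis class. We study when it can be carried out efficiently by an algorithm that uses the class only through empirical risk minimization (ERM). With two equally large clusters, $n$ examples per client and VC dimension $d$, accuracy $\epsilon$ requires $\exp(\Omega(d/(1+n\epsilon^2)))$ ERM calls, and this exponent is tight. Our main result is that the barrier disappears after a small random perturbation of the cluster proportions. For any fixed number of arbitrary cluster distributions, $O(1/\epsilon^2)$ examples per client and polynomially many calls then suffice. If the clusters share an input distribution, the error rate of one global model already separates them, and all costs are polynomial in $q$ as well. Finally, for arbitrary clients, an oracle for objectives that couple $r\ge2$ examples makes $\Theta(q^{1/\lfloor r/2\rfloor})$ examples per client necessary and sufficient.

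## 1 Introduction

Consider a mail service that predicts whether a user wants to see a message. Users disagree, so one classifier cannot serve them all, and each user labels too few messages to train a private one. If the users fall into a few types, the service can train one model per type. The difficulty is that the types are hidden.

Mansour, Mohri, Ro and Suresh (2020) formalized this task as *hypothesis-based clustering* and showed that it is statistically cheap: the number of examples needed per client does not depend on the size of the model. Their algorithm HypCluster is *model-agnostic*, so it can be wrapped around the training procedure of any hypothesis class. As they point out, it need not find a good clustering.

Later guarantees for clustered federated learning use more structure, such as strong convexity with separated clusters (Ghosh et al., 2020), linear models with regular covariates (Kong et al., 2020; Diakonikolas et al., 2025), or clients who can supply enough data to learn alone (Deng and Qiao, 2024). Appendix A gives an overview. To our knowledge, the basic question has remained open: *if we can train one model, can we efficiently train personalized models from few examples per client?*

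We show that the answer is no in the worst case and yes for almost all cluster proportions. The positive answer holds for every hypothesis class of finite VC dimension and needs no separation or initialization assumption.

## 2 Preliminaries

### 2.1 Notation

Labels are $\pm1$, and $\mathcal H$ is a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension at most $d$, where $d\ge1$. A *predictor* is a function $g\colon\mathcal X\to[-1,1]$, read as a randomized classifier. Its error on a distribution $\mathcal D$ is
$$\mathcal L_{\mathcal D}(g)=\mathbb E_{(x,y)\sim \mathcal D}\,[(1-yg(x))/2].$$
A real-valued function $f$ gives a predictor $\mathrm{clip}(f)$ by truncation to $[-1,1]$. The label-discrepancy is $\mathrm{disc}(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D}(h)-\mathcal L_{\mathcal D'}(h)|$.

There are $p$ clients. Client $k$ holds $n$ independent examples from $\mathcal D_k$, and $m=np$. The letter $C$ denotes absolute constants. We assume the usual measurability conditions and that minima over $\mathcal H$ are attained.

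We use the standard VC bound (see Vershynin, 2018) in the following form. For independent pairs $(x_k,w_k)$, $k\le M$, with $|w_k|\le A$, with probability at least $1-\rho$,
$$\sup_{h\in\mathcal H}\Big|\frac1M\sum_k\big(w_kh(x_k)-\mathbb E[w_kh(x_k)]\big)\Big|\le CA\sqrt{\frac{d+\log(1/\rho)}{M}}.\tag{1}$$

### 2.2 Hypothesis-based clustering

For $q\ge2$, the benchmark of Mansour et al. is
$$\mathrm{OPT}_q=\min_{h_1,\dots,h_q\in\mathcal H}\ \frac1p\sum_{k=1}^p\min_{l\in[q]}\mathcal L_{\mathcal D_k}(h_l).$$
The exact minimizer of its empirical version comes within $\epsilon$ of it once $n\gtrsim\log q/\epsilon^2$ and, up to logarithms, $m\gtrsim qd/\epsilon^2$. Purely local training needs $n\gtrsim d/\epsilon^2$.

Sections 4 and 5 concern the usual *source model* of clustered federated learning. There are unknown distributions $\mathcal C_1,\dots,\mathcal C_q$, and each client independently has $\mathcal D_k=\mathcal C_i$ with probability $\pi_i$. We write $\mathcal L_i$, $\mathbb E_i$ and $\mu_i$ for the error, expectation and input marginal of $\mathcal C_i$. A list $g_1,\dots,g_q$ is *$\epsilon$-accurate* if
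$$\sum_i\pi_i\min_l\mathcal L_i(g_l)\le\sum_i\pi_i\min_{h\in\mathcal H}\mathcal L_i(h)+\epsilon .$$
A new client can choose from such a list with $O(\log q/\epsilon^2)$ examples, losing a further $\epsilon$ in expectation.

### 2.3 Model-agnostic algorithms

An *ERM oracle* takes points $x_j$ with real weights $w_j$ and returns some $h\in\mathcal H$ maximizing $\sum_jw_jh(x_j)$. A *model-agnostic* algorithm accesses $\mathcal H$ only by calling such an oracle and evaluating the returned hypotheses. It must succeed for every valid oracle.

Every per-example loss is affine in a binary prediction. The oracle can therefore exactly minimize the objectives used in global training, in the model updates of HypCluster, and in data interpolation. Algorithms that inspect parameters or gradients are outside this model, so our lower bounds do not apply to them.

## 3 Our contributions

We identify three regimes.

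- **Balanced clusters.** With two clusters of equal size, polynomially many ERM calls save at most a logarithmic factor in $n$ over local training (Theorem 1).
- **Generic clusters.** Suppose the proportions $\pi$ are slightly perturbed, while the class and the sources stay adversarial. Then personalization reduces to ERM in polynomial time. With a common input distribution, or suitable unlabeled data, the reduction is polynomial in every parameter (Theorem 4). With arbitrary sources and fixed $q$, it needs only $O(1/\epsilon^2)$ examples per client, as the exact empirical minimizer does (Theorem 5).
- **Higher-order objectives.** For arbitrary clients, the barrier can instead be removed by changing the training objective. We find the optimal number of examples per client for objectives of each order (Theorems 6 and 7).

In Theorems 4–6, neither $n$ nor the number of oracle calls depends on $d$. The lower bounds are unconditional and allow improper predictors.

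## 4 Balanced clusters

**Theorem 1 (Appendix B.2).** *Let $d\ge C$, $0<\epsilon\le1/4$ and $np\le2^{d/8}$. Consider a randomized model-agnostic algorithm that returns at most $2^{d/8}$ predictors and makes at most*
$$\frac1{16}\exp\Big(\frac{d}{300(1+16n\epsilon^2)}\Big)$$
*calls. There are a class with $|\mathcal H|\le2^d$, an ERM oracle, and two sources with $\pi=(\frac12,\frac12)$ and the same known input distribution, such that:*

1. *each source has a hypothesis in $\mathcal H$ with error $\frac12-2\epsilon$;*
2. *with probability at least $3/4$, every returned predictor has error at least $\frac12-\frac\epsilon2$ on both sources.*

Thus $\mathrm{poly}(d)$ calls and clients require $n=\Omega(d/(\epsilon^2\log d))$, although $n=O(1/\epsilon^2)$ is statistically enough. For $\epsilon=1/4$ the sources are noiseless. The exponent cannot be improved.

**Proposition 2 (Appendix B.3).** *Let $n\ge C\log q/\epsilon^2$ and $p\ge p_0=\lceil Cqd/(n\epsilon^2)\rceil$. For arbitrary clients, $p\,4^{p_0}$ calls suffice for expected average error at most $\mathrm{OPT}_q+\epsilon$.*

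## 5 Generic clusters

In Theorem 1 the two sources cancel exactly in the pooled data. With more sources, label noise and different marginals, many other cancellations are possible. We show that perturbing the proportions removes the obstacle in all cases.

An adversary fixes $\mathcal H$, the sources and a probability vector $\bar\pi$. The proportions are then
$$\pi=(1-\delta)\bar\pi+\delta u,\qquad u\text{ uniform on the simplex},\quad 0<\delta\le1.\tag{2}$$
The algorithm knows $q$ and $\delta$, but neither $\bar\pi$ nor $\pi$. The perturbation is drawn once, and all probabilities below include this draw. Throughout this section $\epsilon,\rho\in(0,1/2]$.

### 5.1 A global model that separates the clusters

For $B\ge1$, let $\mathcal K$ be the set of finite ensembles $\sum_ta_th_t$ with $h_t\in\mathcal H$ and $\sum_t|a_t|\le B$. For $\beta\in(0,1]$, define the convex penalty
$$\psi(v)=\begin{cases}0,&|v|\le1,\\ (|v|-1)^2/(2\beta),&1\le|v|\le1+\beta,\\ |v|-1-\beta/2,&|v|\ge1+\beta.\end{cases}$$
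Fix measures $\nu_i\ge\mu_i$ of total mass at most $\Lambda$, not depending on $u$. The *score* and the *residual* of $f$ on source $i$ are
$$S_i(f)=-\mathbb E_i[yf(x)]+\int\psi(f)\,d\nu_i,\qquad R_i(f;g)=\mathbb E_i[yg(x)]-\int\psi'(f)\,g\,d\nu_i.$$
Thus $-R_i(f;g)$ is the derivative of $S_i$ at $f$ in direction $g$.

For weights $\omega\ge0$ with $\sum_i\omega_i\le1$, put $S_\omega=\sum_i\omega_iS_i$, $R_\omega=\sum_i\omega_iR_i$ and $V(\omega)=\inf_{\mathcal K}S_\omega$. An ensemble $f\in\mathcal K$ is *$\gamma$-optimal for $\omega$* if $S_\omega(f)<V(\omega)+\gamma$. Let $\pi|_G$ be $\pi$ with the coordinates outside $G$ set to zero, and let
$$\xi=\frac{\beta}{32\Lambda B^4}.$$

**Lemma 3 (Appendix C.1).** *Fix $G\subseteq[q]$ and distinct $i,j\in G$. With probability at least $1-6q/(B\epsilon\delta)$, every $f$ that is $\xi$-optimal for $\pi|_G$ satisfies*
$$|S_i(f)-S_j(f)|\le\xi\quad\Longrightarrow\quad\sup_{h\in\mathcal H}|R_i(f;h)-R_j(f;h)|\le\epsilon.$$

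So agreement in one number implies agreement on the whole class. The reason is that $S_i(f)-S_j(f)$ is the slope of the concave function $V$ as mass moves from source $j$ to source $i$. If this slope is nearly zero at two distant points of a line, one ensemble is nearly optimal at both. Its residual then nearly vanishes at both points, and subtracting gives $R_i\approx R_j$. With two sources, the exceptional proportions nearly maximize $V$. They are the worst-case mixtures of agnostic federated learning (Mohri et al., 2019).

### 5.2 Algorithm: LossSplit

Suppose the server can draw unlabeled points from a fixed distribution $\nu$ with $\mu_i\le\Lambda\nu$ for all $i$. If the sources share an input distribution, the clients' own inputs serve this purpose with $\Lambda=1$.

Take $\nu_i=\Lambda\nu$. The penalties then cancel in both differences of Lemma 3, and its conclusion becomes $\mathrm{disc}(\mathcal C_i,\mathcal C_j)\le\epsilon/2$. Hence two sources on which the global predictor $f/B$ has nearly the same error are interchangeable for all of $\mathcal H$.

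> **Algorithm LossSplit**
> 1. Train one ensemble $f$ on the pooled population to minimize $S_\pi$.
> 2. Each client in a fresh batch reports the mean of $yf(x)$ over its first $n-1$ examples.
> 3. Choose $q$ closed intervals of length $\xi/2$ covering as many reports as possible. Group the covered clients by the first interval containing their report.
> 4. Call ERM once per group on the clients' last examples, and output the $q$ hypotheses.

**Theorem 4 (Appendix C.3).** *Under (2), LossSplit returns an $\epsilon$-accurate list of $q$ hypotheses from $\mathcal H$ with probability at least $1-\rho$. The number of ERM calls and the number of examples per client are $\mathrm{poly}(q,\Lambda,1/\epsilon,1/\delta,1/\rho)$. The numbers of clients and unlabeled points are $d$ times such a polynomial.*

### 5.3 Algorithm: LossTree

For arbitrary sources we take $\nu_i=\mu_i$. Then $S_i(f)=\mathbb E_i[\phi_f]$, where $\phi_f(x,y)=-yf(x)+\psi(f(x))$. Lemma 3 now gives an alternative for an ensemble trained on a group of sources: either its scores split the group, or it already serves the group well. This suggests a recursion.

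A client with few examples cannot tell which group it belongs to. It can, however, compute a signed weight whose expectation is the indicator of a group. Given ensembles $f_1,\dots,f_t$, and coefficients $c_1,\dots,c_t$ and $a_0,\dots,a_{q-1}$, a client with examples $z_1,z_2,\dots$ computes
$$w=\sum_{l=0}^{q-1}a_l\prod_{j=1}^l\phi(z_j),\qquad\text{where }\ \phi=\frac1{2B}\sum_{l=1}^tc_l\phi_{f_l}.\tag{3}$$
It then contributes $z_q$ to training with weight $w$.

> **Algorithm LossTree**
> 1. Train a root ensemble with $w\equiv1$.
> 2. For every node whose path from the root is $f_1,\dots,f_t$ with $t<q$, and every $(c,a)$ in a finite grid, train a child with the weights (3).
> 3. Among all $q$-tuples of clipped ensembles in the tree, output one with the smallest empirical clustering loss on a fresh batch of clients.

**Theorem 5 (Appendix C.4).** *Let the sources be arbitrary and let $n\ge\max\{q,\,C\log q/\epsilon^2\}$. Under (2), LossTree returns an $\epsilon$-accurate list of $q$ predictors with probability at least $1-\rho$. It makes $(\epsilon\delta\rho)^{-O_q(1)}$ ERM calls and uses $d\,(\epsilon\delta\rho)^{-O_q(1)}$ clients, where the exponents depend only on $q$.*

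Steps 1 and 2 use just $q$ examples per client. In both algorithms, the computation outside the oracle is polynomial in the stated resources.

## 6 Higher-order objectives

We now drop the source model and allow arbitrary $\mathcal D_1,\dots,\mathcal D_p$. In a call to an *order-$r$ oracle*, each client $k$ contributes a polynomial $F_k$ of degree at most $r$ in the predictions of $h$ on its own inputs. The oracle returns a maximizer of $\sum_kF_k$ over $\mathcal H$. Each call still trains a single model, and ordinary ERM calls remain allowed.

> **Algorithm PowerBoost** ($r$ even)
>
> Set all $\alpha_{kj}=1$, $T=\lceil4q/\epsilon^r\rceil$, $\Gamma=\sqrt{q\epsilon^{2-r}}$ and $\eta=1/(2\Gamma\sqrt T)$. For $t=1,\dots,T$:
> 1. Let $c_k(h)=\frac1n\sum_j\alpha_{kj}y_{kj}h(x_{kj})$. Find $h_t$ maximizing $\frac1p\sum_kc_k(h)^r$, and write the maximum as $\gamma^r$ with $\gamma\ge0$.
> 2. Set $a_{tk}=q^{1/r}(c_k(h_t)/\gamma)^{r-1}$ if $q^{1/r}\gamma>\epsilon$, and $a_{tk}=0$ otherwise.
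> 3. Add $\eta(1-y_{kj}a_{tk}h_t(x_{kj}))$ to $\alpha_{kj}$ and truncate to $[0,1]$.
>
> Client $k$ receives $\mathrm{clip}(f_k)$, where $f_k=\frac1T\sum_ta_{tk}h_t$.

**Theorem 6 (Appendix D.1).** *Let $r\ge2$ be even and $0<\epsilon<1$. If $n\ge rq^{2/r}/\epsilon^2$ and $m\ge\max\{d,\ qd\epsilon^{-r}\log(em/d)\}$, then PowerBoost has expected average error at most $\mathrm{OPT}_q+5\epsilon$.*

**Theorem 7 (Appendix D.2).** *Let $r\ge1$, let $s\ge2$ be a power of two, and put $q=2s^{\lfloor r/2\rfloor}$ and $\Delta=(s+1)^{2r+1}$. Let $d\ge C\Delta$ and $p\le2^{d/(4r)}$. Suppose an algorithm draws at most $ps/2$ examples in total, choosing clients adaptively, and makes at most $\frac1{16q}e^{d/(300\Delta)}$ order-$r$ calls. Then for some class with $|\mathcal H|\le2^d$, some oracle, and some clients with $\mathrm{OPT}_q=0$, its expected average error is at least $3/16$.*

For fixed $r\ge2$ and small constant accuracy, the threshold for polynomially many calls is therefore $n=\Theta(q^{1/\lfloor r/2\rfloor})$. In particular, pairs of examples already remove the dependence on $d$.

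## 7 Conclusion

Access to ERM does not suffice for efficient personalization in the worst case, but it does for generic cluster proportions. Objectives that couple two examples of a client suffice for all clients. Our results concern binary classification, and the polynomials in Section 5 are large. We leave open whether Theorem 5 can be made polynomial in $q$.

## A Related works

### A.1 Clustered learning

The closest work is that of Deng and Qiao (2024). They prove that the empirical clustering problem is NP-hard and ask whether sample-efficient *improper* learning is also intractable. Theorems 1 and 7 answer this in the oracle model. Theorem 7 allows their adaptive sampling: with $r=1$, $p=d$ and $s\approx d^{0.3}$, it requires $\Omega(d^{1.3})$ examples where $O(d\log d)$ suffice statistically. Their efficient algorithm for a common marginal draws order $d$ examples from individual clients.

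Ghosh et al. (2020) analyze alternating minimization from a warm start, for strongly convex losses and separated clusters. Harshvardhan et al. (2022) remove the warm start by clustering locally trained models. The scheme of training, splitting and recursing is due to Sattler et al. (2019), who split by gradients. Bhatia et al. (2026) cluster clients by losses and prove recovery for separated Gaussian linear regressions. Our contribution to these schemes is Lemma 3, which derives separation for every class.

Higher moments are known to reduce the batch size in linear regression (Kong et al., 2020; Diakonikolas et al., 2025). Theorems 6 and 7 give a tight, distribution-free counterpart for general classes.

### A.2 Techniques

Model (2) follows smoothed analysis (Spielman and Teng, 2004), and our argument along a line resembles the isolation arguments of Beier and Vöcking (2006). Smallness of the residual is a form of multiaccuracy (Hébert-Johnson et al., 2018). Products of examples from one client, as in (3), are a standard device for mixtures with grouped observations (Vandermeulen and Scott, 2019).

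Hazan and Koren (2016) prove an exponential oracle separation for online learning. Lemma 8 below combines a truncation in the style of Montgomery-Smith (1990) with a net argument known for random polytopes (Guédon et al., 2022). Hiding a solution through limited independence comes from constraint satisfaction (Kothari et al., 2017).

The relaxation behind Theorem 6 adapts Maurer and Pontil (2013) and Hazan and Ma (2016). Its boosting scheme follows Brukhim et al. (2020), and for $r=2$ its selection rule is close to that of Obozinski et al. (2010).

## B Supplementary material for balanced clusters

### B.1 A class of decoys

Identify hypotheses on $[N]$ with vectors in $\{\pm1\}^N$, and let $U$ be a uniform vector. Partition $[N]$ into blocks of size at most $s$.

**Lemma 8.** *Let $D\ge1$ and let $t\ge64D^2$ be an integer. There is $\mathcal H_0\subseteq\{\pm1\}^N$ with*
$$\log_2|\mathcal H_0|\le r\log_2(N+1)+3st+C$$
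*and the following property. Let $F=\sum_kF_k$, where $F_k$ is a polynomial of degree at most $r$ in block $k$. Put $b_k=\|F_k\|_\infty$, and assume $\mathbb EF_k(U)=0$ and $b_k^2\le D\,\mathbb EF_k(U)^2$. If a random vector $Z\in\{\pm1\}^N$ satisfies*
$$\mathbb E\exp\Big(\sum_k\lambda_kF_k(Z)\Big)\le\exp\Big(\frac\kappa2\sum_k\lambda_k^2b_k^2\Big)\quad\text{for all }\lambda,\tag{4}$$
*then $\Pr[F(Z)>\max_{\mathcal H_0}F]\le\exp(-t/(32\kappa D^2))$.*

*Proof.* Sets $\{F\ge a\}$ with $\deg F\le r$ have VC dimension at most $(N+1)^r$. Put $\eta=e^{-st}/2$. By the $\epsilon$-net theorem (Blumer et al., 1989), some set $\mathcal H_0$ of size at most $C(N+1)^r\eta^{-1}\log(2/\eta)$ meets every such set of uniform measure at least $\eta$. This gives the size bound. It remains to find $a$ with $\Pr[F(U)\ge a]\ge\eta$ and $\Pr[F(Z)>a]$ small.

Discard blocks with $b_k=0$, and let $M_k=\max F_k$. Since $F_k$ has mean zero,
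$$b_k^2\le Db_k\,\mathbb E|F_k(U)|\le2Db_kM_k,$$
so $M_k\ge b_k/(2D)$. If at most $t$ blocks remain, take $a=\sum_kM_k$.

Otherwise choose $\tau>0$ with $\sum_k\min(b_k/\tau,1)^2=t$. Call a block *heavy* if $b_k>\tau$ and *light* otherwise. Let $t_1$ be the number of heavy blocks, so that $t_2=t-t_1=\sum_{\rm light}b_k^2/\tau^2$. Set
$$M=\sum_{\rm heavy}M_k,\qquad a=M+\tau t_2/D-2\tau\sqrt t.$$

Let $P$ be the product distribution that fixes each heavy block at a maximizer of $F_k$ and gives each light block the density $1+F_k/\tau$ relative to uniform. Under $P$, the mean of $F$ is at least $M+\tau t_2/D$ and its variance is at most $\tau^2t$. Chebyshev's inequality gives $P(F\ge a)\ge3/4$. The density of $P$ has second moment at most $2^{st_1}e^{t_2}\le e^{st}$ under the uniform distribution. By Cauchy–Schwarz, $\Pr[F(U)\ge a]\ge\frac9{16}e^{-st}\ge\eta$.

Now put $\lambda_k=\min(1,\tau/b_k)$ and $Y=\sum_k\lambda_kF_k(Z)$. Since $F_k-M_k\le0$,
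$$F(Z)-M\le\sum_{\rm heavy}\lambda_k(F_k(Z)-M_k)+\sum_{\rm light}F_k(Z)\le Y-\frac{\tau t_1}{2D}.$$
Thus $F(Z)>a$ implies $Y>\tau t/(2D)-2\tau\sqrt t\ge\tau t/(4D)$. By (4), $Y$ is sub-Gaussian with variance parameter $\kappa\tau^2t$. The Chernoff bound completes the proof. ∎

### B.2 Proof of Theorem 1

Let $N=2^{\lfloor d/2\rfloor}$. Take $\mathcal H_0$ from Lemma 8 with $r=s=D=1$ and $t=\lfloor d/8\rfloor\ge d/9$. Draw $h\in\{\pm1\}^N$ uniformly and set $\mathcal H=\mathcal H_0\cup\{h,-h\}$. For large $d$ we have $|\mathcal H|\le2^d$.

The sources are indexed by a sign $\sigma$. They draw $x$ uniformly from $[N]$ and set $y=\sigma h(x)z$, where $z$ is an independent sign with mean $\theta=4\epsilon$. The hypothesis $\sigma h$ has error $\frac12-2\epsilon$.

The oracle returns the first maximizer within $\mathcal H_0$, unless $h$ or $-h$ is strictly better, in which case it returns that one. Define the *reference run* by answering every call within $\mathcal H_0$. This run depends only on the data and the algorithm's random bits.

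All sampled inputs are distinct except with probability $m^2/N$. Given distinct inputs, the labels are uniform and independent of the signs $(\sigma_k,z_{kj})$. Condition on the data and the random bits. Then $h(x_{kj})=y_{kj}\sigma_kz_{kj}$, where the signs keep their original law, and $h$ is independent and uniform elsewhere.

For $\lambda\in\mathbb R^n$, two applications of Hoeffding's lemma give
$$\mathbb E\exp\Big(\sum_j\lambda_j\sigma_kz_{kj}\Big)\le\exp\Big(\frac{\|\lambda\|^2+\theta^2(\sum_j\lambda_j)^2}2\Big)\le\exp\Big(\frac{(1+n\theta^2)\|\lambda\|^2}2\Big).$$
Clients are independent, so (4) holds for every linear objective with $Z=\pm h$ and $\kappa=1+16n\epsilon^2$. By Lemma 8, each call of the reference run has a different true answer with probability at most $2e^{-t/(32\kappa)}$. The two runs therefore coincide except with probability $1/8$.

For an output $g$ of the reference run, let $c=\frac1N\sum_xg(x)h(x)$. Hoeffding's inequality on the unseen points gives $|c|\le m/N+1/8\le1/4$, except with probability $2e^{-N/128}$. The errors of $g$ on the two sources are $\frac12\mp2\epsilon c$. For large $d$, the total failure probability is at most
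$$m^2/N+1/8+2^{d/8+1}e^{-N/128}\le1/4.$$
Averaging yields a fixed $h$ with the same bound. ∎

### B.3 Proof of Proposition 2

Split the clients into batches of sizes $p'\in[p_0,2p_0]$. Call ERM on the pooled data of every subset of each batch. Then choose the partition of the batch into at most $q$ parts with the least total training error.

For each of the $q^{p'}$ assignments $k\mapsto l(k)$, the maps $(k,x)\mapsto h_{l(k)}(x)$ have VC dimension at most $qd$. By (1) and a union bound, the expected uniform deviation is at most $C\sqrt{(qd+p'\log q)/(np')}\le\epsilon/2$. Compare each batch with the $q$ hypotheses attaining $\mathrm{OPT}_q$ and average over batches. ∎

## C Supplementary material for generic clusters

### C.1 Proof of Lemma 3

The derivative $\psi'$ is bounded by $1$ and is $1/\beta$-Lipschitz. So for $f,g\in\mathcal K$ and $\eta\in[0,1]$,
$$S_\omega(f+\eta(g-f))\le S_\omega(f)-\eta R_\omega(f;g-f)+2\eta^2\Lambda B^2/\beta.\tag{5}$$
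Suppose $f$ is $4\xi$-optimal for $\omega$. Taking $\eta=\beta/(4\Lambda B^3)$ gives, for every $g\in\mathcal K$,
$$R_\omega(f;g-f)\le\frac{4\xi}\eta+\frac{2\eta\Lambda B^2}\beta=\frac1B.$$
Since $v\psi'(v)\ge\max(0,|v|-2)$ and $\nu_i\ge\mu_i$, we also have $R_i(f;f)\le2$. Choosing $g=0$ and $g=\pm Bh$ yields
$$R_\omega(f;f)\ge-1/B,\qquad\sup_{h\in\mathcal H}|R_\omega(f;h)|\le3/B.\tag{6}$$

Call $\pi$ *bad* if some $f$ that is $\xi$-optimal for $\pi|_G$ violates the implication of the lemma. The bad set is open in the simplex because $V$ is Lipschitz.

Let $\pi$ and $\pi'=\pi+t(e_i-e_j)$ both be bad, with witnesses $f$ and $f'$. Write $\omega=\pi|_G$ and $\omega'=\pi'|_G$. Since $|t|\le1$, the values $S_\omega$ and $S_{\omega'}$ differ by at most $\xi$ at each witness. Hence
$$S_{\omega'}(f)\le S_\omega(f)+\xi<S_\omega(f')+2\xi\le S_{\omega'}(f')+3\xi<V(\omega')+4\xi.$$
So (6) holds for $f$ at both $\omega$ and $\omega'$. Subtracting,
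$$|t|\sup_{h\in\mathcal H}|R_i(f;h)-R_j(f;h)|\le6/B.$$
The supremum exceeds $\epsilon$, so $|t|\le6/(B\epsilon)$.

Condition on the coordinates of $u$ other than $i,j$. Then $\pi$ lies on a line in direction $e_i-e_j$, and $\pi_i$ is uniform on an interval of length $\delta(u_i+u_j)$. Therefore
$$\Pr[\pi\text{ is bad}]\le\frac6{B\epsilon\delta}\,\mathbb E\frac1{u_i+u_j}=\frac{6(q-1)}{B\epsilon\delta}.$$
Here $u_i+u_j$ is $\mathrm{Beta}(2,q-2)$ for $q>2$, and equals $1$ for $q=2$. ∎

### C.2 Training an ensemble

We use the Frank–Wolfe method (Jaggi, 2013), starting from $f^0=0$. At step $t$, a fresh batch gives an estimate $\widehat R(h)$ of $R_\omega(f^t;h)$ that is a weighted sum of predictions of $h$. Two ERM calls find $h$ and $\sigma=\pm1$ maximizing $\sigma\widehat R(h)$. Set
$$f^{t+1}=(1-\eta_t)f^t+\eta_tB\sigma h,\qquad\eta_t=2/(t+2).$$

**Lemma 9.** *If $\sup_h|\widehat R(h)-R_\omega(f^t;h)|\le\xi/(4B)$ at each step, then $f^T$ is $\xi$-optimal for $\omega$ after $T=\lceil16\Lambda B^2/(\beta\xi)\rceil$ steps.*

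*Proof.* The ensemble $B\sigma h$ maximizes $R_\omega(f^t;\cdot)$ over $\mathcal K$ to within $\xi/2$. Put $E_t=S_\omega(f^t)-V(\omega)-\xi/2$. Convexity and (5) give
$$E_{t+1}\le(1-\eta_t)E_t+2\eta_t^2\Lambda B^2/\beta.$$
By induction, $E_t\le8\Lambda B^2/(\beta(t+2))$ for $t\ge1$. Thus $E_T<\xi/2$. ∎

In the next two proofs we obtain accuracy $O(\epsilon)$ with failure probability $O(\rho)$, with absolute constants. Rescaling gives the theorems.

### C.3 Proof of Theorem 4

Take $\beta=1$, $\nu_i=\Lambda\nu$ and $B=3q^3/(\epsilon\delta\rho)$. Estimate $R_\pi(f;h)$ by the mean of $yh(x)$, with one example per fresh client, minus $\Lambda$ times the mean of $\psi'(f(x))h(x)$ over points from $\nu$. By (1), batches of size $C\Lambda^2B^2\xi^{-2}(d+\log(T/\rho))$ satisfy the hypothesis of Lemma 9 except with probability $\rho$.

Apply Lemma 3 to $G=[q]$ and all pairs. Except with a further probability $\rho$, the trained $f$ satisfies
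$$|\mathbb E_i[yf]-\mathbb E_j[yf]|\le\xi\quad\Longrightarrow\quad\mathrm{disc}(\mathcal C_i,\mathcal C_j)\le\epsilon/2.\tag{7}$$

Use $p'\ge Cq(d+\log(q/\rho))/\epsilon^2$ clients in Step 2, with $n-1\ge32B^2\xi^{-2}\log(2/(\epsilon\rho))$. Call a client *typical* if its report is within $\xi/4$ of its expectation. By Hoeffding's and Markov's inequalities, all but an $\epsilon$ fraction of the clients are typical, except with probability $\rho$.

The intervals centered at the values $\mathbb E_i[yf]$ cover all typical clients. So the optimal intervals of Step 3, which dynamic programming finds, leave at most an $\epsilon$ fraction uncovered.

Two typical clients in one group have expected reports within $\xi$. By (7), a best hypothesis for one of them has excess error at most $\epsilon$ for the other. Given the sources, the last examples are independent of the grouping. Applying (1) in each group shows that ERM adds at most $C\sqrt{q(d+\log(q/\rho))/p'}\le\epsilon$ to the average error.

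The average excess error over the batch is therefore $O(\epsilon)$. Except with probability $\rho$, the source frequencies in the batch are within $\epsilon$ of $\pi$ in $\ell_1$. Hence the list is $O(\epsilon)$-accurate. ∎

### C.4 Proof of Theorem 5

Take $\beta=\epsilon$, $\nu_i=\mu_i$, $\Lambda=1$ and $B=3q^32^q/(\epsilon\delta\rho)$. Except with probability $\rho$, the conclusion of Lemma 3 holds for all $G$ and all pairs simultaneously. Assume this event, and that all $\pi_i>0$, which holds almost surely.

**Weights.** Say that $f_1,\dots,f_t$, with $t<q$, *isolate* a nonempty set $G\subsetneq[q]$ if, for all $i\in G$ and $j\notin G$, some $f_l$ has $|S_i(f_l)-S_j(f_l)|>\xi/q$. We show that in this case (3) can represent the indicator of $G$.

Let $P(v)=\sum_la_lv^l$ and $v_i=\mathbb E_i[\phi]$. The expected weight of a client from source $i$ is $P(v_i)$. Since $|\phi_f|\le2B$, any $c\in[-1/q,1/q]^t$ gives $|\phi|\le1$.

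Draw $c$ uniformly from this cube and put $\tau=\xi/(Bq^4)$. For $i\in G$ and $j\notin G$, the difference $v_i-v_j$ has slope of magnitude at least $\xi/(2Bq)$ in some coordinate of $c$. So $\Pr[|v_i-v_j|<\tau]\le2/q^2$. There are at most $q^2/4$ such pairs, and hence some $c$ separates all of them by $\tau$.

For this $c$, define
$$Q(v)=\prod_{j\notin G}(v-v_j),\qquad P_0(v)=1-\prod_{i\in G}\Big(1-\frac{Q(v)}{Q(v_i)}\Big).$$
Then $P_0(v_i)=\mathbf 1[i\in G]$ for every $i$. The degree of $P_0$ is at most $q^2$, and its coefficients have $\ell_1$ norm at most $1+(1+(2/\tau)^q)^q$.

Let $P$ be the remainder of $P_0$ modulo $\prod_{i\in[q]}(v-v_i)$. It has degree below $q$ and the same values at the $v_i$. Each division step multiplies the $\ell_1$ norm by at most $2^q$, so
$$\sum_l|a_l|\le A:=2^{q^3}\big(1+(1+(2/\tau)^q)^q\big).$$

Put $\zeta=\xi/(16B)$. The algorithm's grid consists of all $(c,a)$ with $\|c\|_\infty\le1/q$ and $\|a\|_1\le A$ whose coordinates are multiples of $\zeta/(2q^2A)$. Since $|P'|\le qA$ on $[-1,1]$, rounding toward zero changes each $P(v_i)$ by at most $\zeta$. Thus some grid point gives
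$$|w|\le A,\qquad\big|\mathbb E[w\mid\text{source }i]-\mathbf 1[i\in G]\big|\le\zeta\quad\text{for all }i.\tag{8}$$
The whole tree has $M=(\epsilon\delta\rho)^{-O_q(1)}$ nodes.

**Training.** At each step, let $\widehat R(h)$ be the mean of $w\,(y-\psi'(f(x)))h(x)$ over a fresh batch, where $(x,y)=z_q$. Given the source, $w$ is independent of $z_q$. So under (8), the expectation of $\widehat R(h)$ is within $2\zeta=\xi/(8B)$ of $R_{\pi|_G}(f;h)$.

By (1), batches of size $CA^2B^2\xi^{-2}(d+\log(MT/\rho))$ make the sampling error at most $\xi/(8B)$ at every step of every node, except with probability $\rho$. By Lemma 9, the root is then $\xi$-optimal for $\pi$. Moreover, every node whose path isolates $G$ has a child that is $\xi$-optimal for $\pi|_G$.

**Recursion.** Start with $G=[q]$ and the root, and let $f$ be the current node. If the scores $S_i(f)$, $i\in G$, are pairwise within $\xi$, stop. Otherwise their sorted list has a gap larger than $\xi/q$, which splits $G$ into two nonempty sets. The path to $f$ isolates both sets. Continue with each set and its corresponding child.

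A set handled at depth $t$ has at most $q-t+1$ elements, so this process stays inside the tree. It ends with a partition of $[q]$. Each part $G$ has an ensemble $f_G$ that is $\xi$-optimal for $\pi|_G$ and whose scores on $G$ are pairwise within $\xi$.

**Accuracy.** Fix a part $G$, and let $h_i$ minimize $\mathcal L_i$. By Lemma 3 and (6), for $i\in G$,
$$R_i(f_G;h_i)\le\frac{R_{\pi|_G}(f_G;h_i)}{\pi(G)}+\epsilon\le\frac3{B\,\pi(G)}+\epsilon.$$
Convexity and the first inequality of (6) now give
$$\sum_{i\in G}\pi_i\big(S_i(f_G)-S_i(h_i)\big)\le\sum_{i\in G}\pi_iR_i(f_G;h_i-f_G)\le\frac4B+\epsilon\,\pi(G).$$
We have $S_i(h_i)=2\mathcal L_i(h_i)-1$. Also $\psi(v)\ge|v-\mathrm{clip}(v)|-\beta/2$, so $S_i(f)\ge2\mathcal L_i(\mathrm{clip}(f))-1-\beta/2$. Summing over the at most $q$ parts shows that the predictors $\mathrm{clip}(f_G)$ form an $O(\epsilon)$-accurate list.

**Selection.** Fix a $q$-tuple $(g_l)$ from the tree. For a fresh client, the expected minimum of the $q$ empirical errors is within $\sqrt{\log(2q)/(2n)}\le\epsilon$ of $\sum_i\pi_i\min_l\mathcal L_i(g_l)$. By Hoeffding's inequality, $C(q\log M+\log(1/\rho))/\epsilon^2$ clients estimate these expectations to within $\epsilon$ for all $M^q$ tuples, except with probability $\rho$. The selected tuple is therefore $O(\epsilon)$-accurate.

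The algorithm makes $2MT$ ERM calls, and the batch sizes above give the stated number of clients. ∎

## D Supplementary material for higher-order objectives

### D.1 Proof of Theorem 6

Norms and inner products of vectors indexed by clients or examples are normalized as averages. Put $r'=r/(r-1)$. If $a_t\ne0$, then $\|a_t\|_{r'}=q^{1/r}$ and $\langle a_t,c(h_t)\rangle=q^{1/r}\gamma$. Since $|c_k|\le1$, we also have $\|a_t\|_2^2\le q^{2/r}\gamma^{2-r}\le\Gamma^2$.

Let $h^*_1,\dots,h^*_q$ and the assignment $l(k)$ attain $\mathrm{OPT}_q$, and let $\widehat L^*$ be their training error. In every round,
$$\frac1p\sum_kc_k(h^*_{l(k)})\le\Big(\sum_l\|c(h_l^*)\|_r^r\Big)^{1/r}\le q^{1/r}\gamma\le\langle a_t,c(h_t)\rangle+\epsilon.$$
Define $\Phi_t(\alpha)=\frac1m\sum_{k,j}\alpha_{kj}(1-y_{kj}a_{tk}h_t(x_{kj}))$. The last display shows that $\Phi_t\le2\widehat L^*+\epsilon$ at the current weights.

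Step 3 is projected gradient ascent on a set of diameter $1$, with gradients of norm at most $2\Gamma$. Its average regret is at most $2\Gamma/\sqrt T\le\epsilon$ (Zinkevich, 2003). The maximum of $\frac1T\sum_t\Phi_t$ over $\alpha\in[0,1]^m$ is the empirical hinge loss of $(f_k)$. That loss is therefore at most $2\widehat L^*+2\epsilon$.

The tuple $(f_k)$ lies in the convex hull of
$$\{(a_kh)_k:\ h\in\mathcal H,\ \|a\|_{r'}\le q^{1/r},\ \|a\|_2\le\Gamma\}.$$
By symmetrization, contraction and comparison with Gaussians, the expected generalization gap of the hinge loss is at most $\sqrt{2\pi}\,\mathbb E\sup_hZ_h$. Here
$$Z_h=\sup_a\frac1m\sum_{k,j}g_{kj}a_kh(x_{kj}),$$
with independent standard Gaussians $g_{kj}$.

Hölder's inequality gives $\mathbb EZ_h\le q^{1/r}\sqrt{r/n}\le\epsilon$. Each $Z_h$ is $\Gamma/\sqrt m$-Lipschitz in $g$ for the ordinary Euclidean norm. By Gaussian concentration and Sauer's lemma,
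$$\mathbb E\sup_hZ_h\le\epsilon+\Gamma\sqrt{2d\log(em/d)/m}\le(1+\sqrt2)\epsilon.$$
The expected hinge loss is thus at most $2\,\mathrm{OPT}_q+9\epsilon$. The error after clipping is at most half the hinge loss. ∎

### D.2 Proof of Theorem 7

There is a list $c^1,\dots,c^q\in\{\pm1\}^s$ with $q=2s^{\lfloor r/2\rfloor}$ whose uniformly random member has $r$-wise independent uniform coordinates (Alon et al., 1986).

Let $\mathcal X=[p]\times[s]$. Draw independent uniform signs $y_{kj}$ and indices $i(k)\in[q]$. Client $k$ is uniform on the $s$ examples $((k,j),y_{kj})$. Define
$$h_i(k,j)=y_{kj}\,c^{i(k)}_j\,c^i_j.$$
Then $h_{i(k)}$ makes no error on client $k$, so $\mathrm{OPT}_q=0$.

Take $\mathcal H_0$ from Lemma 8 with blocks $\{k\}\times[s]$, $D=(s+1)^r$ and $t=\lfloor d/(8s)\rfloor$. Let $\mathcal H=\mathcal H_0\cup\{h_1,\dots,h_q\}$. The assumptions on $d$ and $p$ give $t\ge\max\{64D^2,\,d/(9s)\}$ and $|\mathcal H|\le2^d$. Define the oracle and the reference run as in Appendix B.2.

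Condition on all labels, the sampling randomness and the algorithm's random bits. This fixes the reference run and leaves the $i(k)$ independent and uniform. Each $h_i$ then has independent blocks, and each block is $r$-wise independent and uniform.

Every call has the form $\sum_kF_k$, and we may center each $F_k$ under $U$. Then $\mathbb EF_k(h_i)=0$, so Hoeffding's lemma gives (4) with $\kappa=1$. Since $F_k$ has at most $D$ Fourier coefficients, Cauchy–Schwarz gives $b_k^2\le D\,\mathbb EF_k(U)^2$. By Lemma 8 and a union bound over calls and over $i$, the two runs coincide except with probability $1/16$.

The reference run sees at most half of the $ps$ labels, and the others remain uniform given its view. Its expected average error is therefore at least $1/4$, and that of the true run is at least $3/16$. Averaging yields a fixed instance. ∎
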